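# Belief Function Independence: For Two Variables, Non-Interactivity Is the Least Committed Form of Irrelevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Two variables are irrelevant to each other when conditioning on one leaves the beliefs about the other unchanged. Many joint belief functions with the same marginals can have this property. We prove that, on finite frames, the non-interactive product is the least committed of them: it gives the largest plausibility to every event. The proof expresses this plausibility as an expected number of fixed points. The unnormalized Dempster rule then follows from conditioning, irrelevance and least commitment.

We also study the gap between an irrelevant joint and the product. It vanishes for all such joints exactly when the focal elements of one marginal form an antichain. It obeys a sharp logarithmic bound when one marginal is consonant. On large frames it can approach 1, and an irrelevant joint can be far from compatible with any product probability. Finally, the least commitment theorem fails for capacities of each finite order of alternation, and for three variables if plausibility is only required to factorize on boxes.

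**Keywords.** Belief functions, Irrelevance, Non-interactivity, Least commitment, Dempster's rule, Coverage functions.

## 1 Introduction

When constraints do not determine a belief function, the transferable belief model recommends the least committed solution, the one that leaves every event as plausible as possible [15]. Such a solution need not exist. For instance, if two Bayesian marginals are prescribed, the solutions are their probabilistic couplings, and no two of these are comparable.

A natural additional constraint is independence. Ben Yaghlane, Smets and Mellouli [1], [2], building on Shafer [14], distinguish two forms of it.

- **Irrelevance** is a judgment about conditioning. It fixes the plausibility of the rectangles.
- **Non-interactivity** says that the joint masses are products of marginal masses. It fixes the whole joint belief function.

The first is strictly weaker than the second. Known ways to close the difference add a structural assumption. In [1], irrelevance must survive Dempster's combination with every other irrelevant belief function. Kerkvliet and Meester [9, Theorem 4.3] require the focal elements to be rectangles.

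We ask whether least commitment is already enough. *Among the irrelevant joints with given marginals, is one the least committed, and how far can the others be from it?* We have not found this question in the literature. We show that a least committed joint always exists and is the non-interactive one. Hence every belief computed from the product is a valid lower bound for anyone who accepts only the marginals and irrelevance.

Related questions have been studied in three settings. For imprecise probabilities, the most conservative epistemically independent model is the independent natural extension [7]. It rests on another conditioning rule and generally differs from the product considered here [6].

For combination rules, Klawonn and Smets [10] and Wilson [17] give axiomatic justifications of Dempster's rule. Pichon and Denœux [13] show that its unnormalized form is least committed within a family of rules defined by weight functions, and Cattaneo [5] minimizes conflict without assuming independence. Our comparison ranges over all irrelevant joints, whatever their focal elements.

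In combinatorics, plausibility functions are called coverage functions, and an irrelevant joint is a *tensor product* of its marginals. Bérczi et al. [3, Corollary 3.21] show that two coverage functions have a coverage tensor product. The existence of a *freest*, or pointwise largest, product is a classical question for matroids. Las Vergnas [11] answered it negatively for matroid products, while a rank-3 matroid and a uniform matroid have a freest tensor product [4, Theorem 1.3]. In this language, we prove that any two coverage functions have a freest coverage tensor product.

Sections 2 and 3 fix the notation and recall the independence concepts. Section 4 proves the least commitment theorem. Section 5 measures the gap, section 6 gives the two limits of the theorem, and section 7 concludes.

## 2 Belief Function Theory

### 2.1 Least Commitment

All frames are finite. A *basic belief assignment* (bba) on $\Omega$ is a probability distribution $m$ on the subsets of $\Omega$. Its *focal elements* are the sets of positive mass. Except for the results of combination in Corollary 3, we assume $m(\emptyset)=0$. We often regard $m$ as the law of a random set $F$.

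Put $h_F(E)=1$ if $F\cap E\ne\emptyset$, and $h_F(E)=0$ otherwise. The plausibility, belief and commonality functions are

$$pl=\sum_F m(F)\,h_F,\qquad bel(E)=1-pl(\overline E),\qquad q(E)=\sum_{F\supseteq E}m(F).$$

A bba is *consonant* if its focal elements form a chain under inclusion.

**Definition 1** *A member $m^*$ of a family of bba's is its least committed member if $pl(E)\le pl^*(E)$ for every member $m$ and every event $E$.*

Such a member is unique if it exists, because $pl$ determines $m$.

### 2.2 Notations and Properties

A variable and its frame have the same name. A *rectangle* is a set $A\times B\subseteq X\times Y$, and a *box* is the analogous product of three sets. We treat any $F\subseteq X\times Y$ as a relation:

$$F[A]=\{y:(x,y)\in F\text{ for some }x\in A\},\qquad F^{-1}[B]=\{x:(x,y)\in F\text{ for some }y\in B\}.$$

The marginals $m^X$ and $m^Y$ of a joint bba are the laws of $F^{-1}[Y]$ and $F[X]$. Their *product* $m^\otimes$ gives mass $m^X(A)m^Y(B)$ to $A\times B$.

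A *signed assignment* is any real function $\mu$ on the nonempty subsets of a frame. We write $pl_\mu=\sum_F\mu(F)h_F$.

We use three standard properties.

**P1.** The functions $h_F$, $F\ne\emptyset$, form a basis of the set functions that vanish at $\emptyset$. This is Möbius inversion [14].

**P2.** Every real function on the nonempty rectangles is the restriction of a unique linear combination of the $h_R$, with $R$ a nonempty rectangle. This follows from P1 and $h_{A\times B}(A'\times B')=h_A(A')h_B(B')$. The same holds for boxes.

**P3.** For all $E\subseteq X\times Y$,
$$pl^\otimes(E)=\sum_B m^Y(B)\,pl^X(E^{-1}[B]).$$
Indeed, $A\times B$ meets $E$ exactly when $A$ meets $E^{-1}[B]$.

## 3 Irrelevance and Non-Interactivity

**Definition 2** *Let $m$ be a bba on $X\times Y$. It is **non-interactive** if $m=m^\otimes$. It is **irrelevant** if*

$$pl(A\times B)=pl^X(A)\,pl^Y(B)\qquad\text{for all }A\subseteq X,\ B\subseteq Y. \tag{1}$$

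*The family of irrelevant bba's with marginals $m^X,m^Y$ is denoted by $\mathcal I(m^X,m^Y)$.*

Relation (1) is Shafer's cognitive independence. By [1, Theorem 6], it is equivalent to the invariance of the beliefs on one variable under normalized Dempster conditioning on the other. Note that $m\in\mathcal I(m^X,m^Y)$ exactly when $pl$ and $pl^\otimes$ agree on rectangles.

The variables are *doxastically independent* if $m$ is irrelevant and remains so after conjunctive combination with any irrelevant bba. Theorem 12 of [1] states that this is equivalent to non-interactivity.

We need the mass form of (1), which is essentially the definition of irrelevance in [1].

**Lemma 1** *For a signed assignment $\mu$ on $X\times Y$, $A\subseteq X$ and $\emptyset\ne B\subseteq Y$, put*
$$\mu_A(B)=\sum_{F:\,F[A]=B}\mu(F).$$
*This number depends only on the values of $pl_\mu$ on rectangles. If $m\in\mathcal I(m^X,m^Y)$, then*

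$$m_A(B)=pl^X(A)\,m^Y(B). \tag{2}$$

*In particular, if $F$ is focal for such an $m$, every nonempty $F[A]$ is focal for $m^Y$.*

**Proof.** A set $F$ meets $A\times B'$ exactly when $F[A]$ meets $B'$. Hence
$$pl_\mu(A\times\cdot)=\sum_{B\neq\emptyset}\mu_A(B)h_B,$$
and P1 determines the coefficients. Under (1), the left side is $pl^X(A)\sum_Bm^Y(B)h_B$. This gives (2), and the last assertion follows. □

## 4 Least Committed Irrelevance

### 4.1 A Fixed Point Formula

One might try to compare an irrelevant bba with the product by enlarging each focal element to the product of its projections. This does not give $m^\otimes$, since the two projections need not be independent random sets. We count fixed points instead.

**Definition 3** *For $F,E\subseteq X\times Y$, let $N(F,E)$ be the number of nonempty sets $B\subseteq Y$ such that*
$$F\big[E^{-1}[B]\big]=B.$$

**Lemma 2** *Fix $E\subseteq X\times Y$.*

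1. *For every $F$, $N(F,E)\ge h_F(E)$.*
2. *If $F$ is a nonempty rectangle, $N(F,E)=h_F(E)$.*
3. *For a signed assignment $\mu$, the sum $\sum_F\mu(F)N(F,E)$ depends only on the values of $pl_\mu$ on rectangles.*

**Proof.** Write $\Phi(B)=F[E^{-1}[B]]$. This map preserves inclusion.

1. We use the finite form of the Knaster–Tarski argument [16]. If $(x,y)\in F\cap E$, then $y\in\Phi(\{y\})$. Therefore
$$\{y\}\subseteq\Phi(\{y\})\subseteq\Phi^2(\{y\})\subseteq\cdots,$$
and this sequence reaches a nonempty fixed point.

2. If $F=A\times B$, then $\Phi$ takes only the values $B$ and $\emptyset$. So $B$ is the only candidate. It is fixed exactly when $A$ meets $E^{-1}[B]$, that is, when $F$ meets $E$.

3. Exchanging the summations gives
$$\sum_F\mu(F)N(F,E)=\sum_{B\ne\emptyset}\mu_{E^{-1}[B]}(B),$$
and Lemma 1 applies. □

**Theorem 1 (Least commitment)** *For every $m\in\mathcal I(m^X,m^Y)$ and every $E\subseteq X\times Y$,*

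$$pl^\otimes(E)=\sum_F m(F)\,N(F,E)\ \ge\ pl(E). \tag{3}$$

*Thus $m^\otimes$ is the least committed member of $\mathcal I(m^X,m^Y)$.*

**Proof.** The functions $pl$ and $pl^\otimes$ agree on rectangles. Items 2, 3 and 1 of Lemma 2 give, in this order,
$$pl^\otimes(E)=\sum_Fm^\otimes(F)N(F,E)=\sum_Fm(F)N(F,E)\ge\sum_Fm(F)h_F(E).\qquad □$$

**Example.** Take the irrelevant bba of [1, Table 1] on $\{1,2\}\times\{1,2\}$. Each marginal gives mass $.3$ to each singleton and $.4$ to the frame. Let $E=\{11,22\}$.

| focal elements $F$ | mass of each | $h_F(E)$ | $N(F,E)$ |
|---|---|---|---|
| $\{11\},\{22\}$ | .15 | 1 | 1 |
| $\{12\},\{21\}$ | .15 | 0 | 0 |
| $\{11,22\}$ | .04 | 1 | 3 |
| $\{12,21\}$ | .04 | 0 | 1 |
| the two triples containing $E$ | .02 | 1 | 2 |
| the two other triples | .02 | 1 | 1 |
| the whole frame | .24 | 1 | 1 |

Table 1: Intersections and fixed points for the diagonal event.

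The weighted sum of the third column is $pl(E)=.66$. That of the fourth is $.82=1-2(.3)^2=pl^\otimes(E)$. □

**Remarks.**

- The same proof shows that any bba with rectangular focal elements is least committed among the bba's that share its plausibilities on rectangles.
- The choice of ordering matters. In the example, $q(X\times Y)=.24$ exceeds $q^\otimes(X\times Y)=.16$. So $m$ is not below $m^\otimes$ in the commonality ordering, and it is not a specialization of $m^\otimes$.

### 4.2 Consequences

We first obtain a description of doxastic independence that does not mention combination.

**Corollary 1** *The variables $X$ and $Y$ are doxastically independent with respect to $m$ if and only if $m$ is irrelevant and no other irrelevant bba $m'$ with the same marginals satisfies $pl'\ge pl$.*

**Proof.** By Theorem 1, the second condition says that $m=m^\otimes$. Apply [1, Theorem 12]. □

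**Corollary 2** *Let $m$ be a bba on $X_1\times\dots\times X_n$. Suppose that, for each $k\ge2$, its marginal on $(X_1\times\dots\times X_{k-1})\times X_k$ is irrelevant for these two factors. Then $pl\le pl^\otimes$, where $m^\otimes$ is the product of the $n$ marginals.*

**Proof.** Let $pl_{<n}$ be the marginal plausibility on the first $n-1$ variables. Theorem 1 and P3 give
$$pl(E)\le\sum_Bm^{X_n}(B)\,pl_{<n}(E^{-1}[B]).$$
By induction, $pl_{<n}$ is bounded by the plausibility of the product of the first $n-1$ marginals. Apply P3 again. □

Now let $m_1,m_2$ be bba's on the same frame $\Omega$. One way to combine them is to choose a joint $m$ on $\Omega\times\Omega$ and condition it, without normalization, on the equality of the two coordinates. The result $m^\Delta$ is the law of $\{\omega:(\omega,\omega)\in F\}$. Recall that the conjunctive rule is
$$(m_1\circledcirc m_2)(C)=\sum_{A\cap B=C}m_1(A)m_2(B).$$

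**Corollary 3** *Among the unnormalized bba's $m^\Delta$ with $m\in\mathcal I(m_1,m_2)$, the least committed is $m_1\circledcirc m_2$. In particular, it has the smallest conflict $m^\Delta(\emptyset)$.*

**Proof.** We have $(m^\otimes)^\Delta=m_1\circledcirc m_2$ and $pl^\Delta(C)=pl(\{(\omega,\omega):\omega\in C\})$. Apply Theorem 1. For the conflict, take $C=\Omega$. □

Thus the multiplication of masses follows from conditioning, irrelevance and least commitment.

## 5 The Gap Between Irrelevance and Non-Interactivity

We now ask how far $pl$ can lie below $pl^\otimes$. Our constructions use an inclusion–exclusion identity for staircases, familiar from the theory of monomial ideals [12].

**Lemma 3** *Let $A_1\supseteq\dots\supseteq A_n$ and $B_1\supseteq\dots\supseteq B_n$ be nonempty subsets of $X$ and $Y$. For $2\le T\le2n$, put $S_T=\bigcup_{i+j=T}A_i\times B_j$. Then, on rectangles,*

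$$\sum_{i+j=T}h_{A_i\times B_j}=h_{S_T}+\sum_{\substack{i+j=T+1\\ i,j\ge2}}h_{A_i\times B_j}, \tag{4}$$

*where all indices lie in $\{1,\dots,n\}$.*

**Proof.** Evaluate at $A\times B$. Let $a$ be the largest $i$ such that $A_i$ meets $A$, with $a=0$ if there is none. Define $b$ likewise.

The left side counts the integers $i$ with $\max(1,T-b)\le i\le\min(a,T-1)$. The sum on the right counts those with $\max(1,T-b)+1\le i\le\min(a,T-1)$. Their difference is 1 if the first count is positive and 0 otherwise. This is $h_{S_T}(A\times B)$. □

### 5.1 The Antichain Case

**Theorem 2** *The family $\mathcal I(m^X,m^Y)$ consists of $m^\otimes$ alone if and only if the focal elements of at least one marginal form an antichain under inclusion.*

**Proof.** Suppose the focal elements of $m^Y$ form an antichain. Let $F$ be focal for some $m\in\mathcal I(m^X,m^Y)$. By Lemma 1, every nonempty row $F[\{x\}]$ is focal for $m^Y$, and so is its superset $F[X]$. They are therefore equal, and $F$ is a rectangle. By P2, $m=m^\otimes$. The case of $m^X$ is symmetric.

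Conversely, take focal elements $A_1\supsetneq A_2$ and $B_1\supsetneq B_2$. Starting from $m^\otimes$, remove a small mass $\varepsilon$ from each of $A_1\times B_2$ and $A_2\times B_1$. Add $\varepsilon$ to each of their union and $A_2\times B_2$. By (4) with $n=2$ and $T=3$, the plausibilities of rectangles are unchanged. The union is not a rectangle, so the new bba differs from $m^\otimes$. □

An instance of this exchange appears in [9, Example 4.1].

### 5.2 The Nested Case

Call a bba *locally nested* if any two focal elements contained in a common focal element are nested. Consonant bba's are locally nested.

**Theorem 3** *Let $m\in\mathcal I(m^X,m^Y)$, where $m^Y$ is locally nested and $m^X$ is arbitrary. If $pl(E)=t$, then*

$$t\le pl^\otimes(E)\le t\Big(1+\ln\frac1t\Big), \tag{5}$$

*where the last expression is 0 at $t=0$. For each $t\in(0,1)$, there are examples with two consonant marginals in which $pl(E)\to t$ and $pl^\otimes(E)\to t(1+\ln(1/t))$.*

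**Proof.** The lower bound is Theorem 1. For the upper bound we follow the pattern of Doob's maximal inequality.

Let $F$ be focal for $m$. By Lemma 1, its nonempty rows are focal for $m^Y$ and lie in the focal element $F[X]$. Hence they form a chain.

For nonempty $B$, let $\mathcal E_B$ be the event $F[E^{-1}[B]]\supseteq B$. When it occurs, the largest row indexed by some $x\in E^{-1}[B]$ contains $B$. Since $(x,y)\in E$ for some $y\in B$, the set $F$ then meets $E$. Put $g(B)=pl^X(E^{-1}[B])$. By (2), $\mathcal E_B$ has probability $g(B)q^Y(B)$.

Fix $v\in(0,1)$. Let $\mathcal B$ consist of the minimal sets among the focal elements $B$ of $m^Y$ with $g(B)>v$. Two distinct members of $\mathcal B$ are not nested, so they cannot both lie in $F[X]$. The events $\mathcal E_B$, $B\in\mathcal B$, are thus disjoint. Moreover, every focal element with $g>v$ contains a member of $\mathcal B$. Therefore
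$$t\ \ge\sum_{B\in\mathcal B}g(B)q^Y(B)\ \ge\ v\sum_{B:\,g(B)>v}m^Y(B).$$
By P3,
$$pl^\otimes(E)=\int_0^1\sum_{B:\,g(B)>v}m^Y(B)\,dv\le\int_0^1\min(1,t/v)\,dv,$$
which is (5).

For sharpness, let $X=Y=\{1/n,2/n,\dots,1\}$ and $F=\{(x,y):xy\ge U\}$, with $U$ uniform on $(0,1]$. This is the usual product of two possibility distributions. The plausibility of a nonempty set is the maximum of $xy$ on it, so (1) holds. Each marginal gives mass $1/n$ to each nonempty upper interval.

Take $E=\{(x,y):xy\le t\}$. Then $pl(E)\to t$. A product of upper intervals meets $E$ exactly when its least point is in $E$. Hence $pl^\otimes(E)=|E|/n^2$, which tends to the area $t(1+\ln(1/t))$ of $\{xy\le t\}$ in the unit square. □

The bound in (5) is the function used in Fisher's method for combining two $p$-values.

### 5.3 The General Case

Without an assumption on the marginals, a small value of $pl(E)$ gives no nontrivial upper bound on $pl^\otimes(E)$ that is uniform over frames. The same example separates irrelevance from stochastic independence.

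**Theorem 4** *For every $n\ge5$ there is an irrelevant bba on a finite frame $X\times Y$ with the following properties.*

1. *Some event $E$ has $pl(E)\le2/n$ and $pl^\otimes(E)\ge1-1/n^2$.*
2. *For every product probability $P=P_1\times P_2$, some event $D$ has $bel(D)\ge1-3/n$ and $P(D)\le1/n$.*

*In particular, no product probability satisfies $P\ge bel$.*

**Proof.** Let $X=Y$ be the set of words of length $n$ over an alphabet of $n^4$ letters. Write $[x]_i$ for the set of words that share their first $i$ letters with $x$. Both marginals will be the law of $[x]_i$, where $x$ and $i\in\{1,\dots,n\}$ are uniform and independent.

*Construction.* For $2\le T\le2n$, draw a pair $(x,y)$ uniformly subject to the ties

$$x_i=y_j\qquad\text{whenever } i+j=T+1,\quad 2\le i,j\le n. \tag{6}$$

Put $A_i=[x]_i$ and $B_j=[y]_j$. Consider the random sets on the right side of (4), namely $S_T$ and the rectangles $A_i\times B_j$ indexed by the ties. As $T$ varies, there are $2n-1$ staircases and $(n-1)^2$ rectangles, hence $n^2$ random sets in all. Let $m$ be the uniform mixture of their laws.

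*Irrelevance.* Each position of each word occurs in at most one tie. If $i+j=T$, no tie joins one of the first $i$ positions of $x$ to one of the first $j$ positions of $y$. These two prefixes are therefore independent and uniform.

Take expectations in (4), sum over $T$ and divide by $n^2$. The left side becomes $pl^\otimes$ and the right side becomes $pl$. They agree on rectangles, so $m$ is irrelevant and has the announced marginals.

*Belief in a common letter.* For a set $H$ of letters, let $D_H$ be the event that the two words share a letter outside $H$. A rectangle indexed by a tie lies in $D_H$ whenever the tied letter is outside $H$. That letter is uniform, so

$$bel(D_H)\ge\Big(1-\frac1n\Big)^2\Big(1-\frac{|H|}{n^4}\Big). \tag{7}$$

For item 1, let $E$ be the complement of $D_\emptyset$. Then (7) gives $pl(E)\le2/n$. Under $m^\otimes$, the focal rectangle $[x]_i\times[y]_j$ contains the pair $(x,y)$ of independent uniform words. These share a letter with probability at most $n^2/n^4$. Hence $pl^\otimes(E)\ge1-1/n^2$.

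For item 2, let $p_1(c)$ and $p_2(c)$ be the probabilities that the letter $c$ occurs in a word drawn from $P_1$ and $P_2$. Each function has sum at most $n$. Put $H=\{c:p_1(c)>n^{-2}\}$, so that $|H|\le n^3$. By (7), $bel(D_H)\ge(1-1/n)^3\ge1-3/n$. On the other hand,
$$P(D_H)\le\sum_{c\notin H}p_1(c)p_2(c)\le 1/n.\qquad □$$

## 6 Limits of the Least Commitment Theorem

### 6.1 Capacities of Finite Order

A set function $\varphi$ with $\varphi(\emptyset)=0$ is *$k$-alternating* if, for $1\le r\le k$ and all events $W_0,\dots,W_r$,

$$\sum_{J\subseteq\{1,\dots,r\}}(-1)^{|J|}\,\varphi\Big(W_0\cup\bigcup_{j\in J}W_j\Big)\le0. \tag{8}$$

Plausibility functions are the normalized set functions that satisfy this for all $k$. The case $k=2$ means that $\varphi$ is increasing and submodular. No fixed order suffices for Theorem 1.

**Theorem 5** *For every $k\ge2$ there are bba's $m^X,m^Y$ on frames of size $k+1$, and a $k$-alternating function $\varphi$ on $X\times Y$, such that $\varphi=pl^\otimes$ on rectangles but $\varphi(E)>pl^\otimes(E)$ for some $E$.*

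**Proof.** Let $X=Y=\mathbb Z/(k+1)\mathbb Z$, and let both marginals give positive mass to every nonempty set. Let $E$ be the diagonal and $G=\{(i,i+1):i\in X\}$. Put
$$\theta=\sum_{\emptyset\ne F\subsetneq G}h_F-h_G.$$

For $h_F$, the sum in (8) is $-1$ if $F$ misses $W_0$ and meets all of $W_1,\dots,W_r$. Otherwise it is 0. If $G$ has this property, so does a nonempty subset of $G$ with at most $r\le k$ points, and this subset is proper. Hence $\theta$ is $k$-alternating.

By P2, there is a linear combination $\hat\theta$ of the $h_R$, with $R$ a nonempty rectangle, that agrees with $\theta$ on rectangles. Put
$$\varphi=(pl^\otimes-\varepsilon\hat\theta)+\varepsilon\theta.$$
For small $\varepsilon>0$, the bracket is a nonnegative combination of the $h_R$. Thus $\varphi$ is $k$-alternating, and it agrees with $pl^\otimes$ on rectangles.

Since $G$ misses $E$, we have $\theta(E)=0$. For $F\subseteq G$, the equality $F[B]=B\ne\emptyset$ implies $B\subseteq B+1$. This forces $B=Y$ and then $F=G$. So $N(G,E)=1$, and $N(F,E)=0$ for $F\subsetneq G$. Items 2 and 3 of Lemma 2 now give $\hat\theta(E)=-1$. Therefore $\varphi(E)=pl^\otimes(E)+\varepsilon$. □

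### 6.2 Three Variables

Corollary 2 assumes that arbitrary joint information about the earlier variables is irrelevant to the next one. A weaker assumption considers only information about each variable separately.

**Definition 4** *A bba on $X\times Y\times Z$ is **separately irrelevant** if, for every box,*
$$pl(A\times B\times C)=pl^X(A)\,pl^Y(B)\,pl^Z(C).$$

Under this assumption, the inequality of Theorem 1 can fail by almost 1. We first obtain a small violation that uses very little mass outside the boxes.

**Lemma 4** *For every $n\ge1$ there are a separately irrelevant bba $m_0$ on $\Omega=\{0,\dots,n\}^3$ and an event $E_0$ such that*
$$pl_0(E_0)-pl_0^\otimes(E_0)\ge\frac1{8n}.$$
*Only one focal element $S$ of $m_0$ is not a box, and its mass is $(n+1)^{-3}$.*

**Proof.** Order $\Omega$ coordinatewise. For $u\in\Omega$, let $|u|$ be the sum of its coordinates and $s(u)$ the number of its nonzero coordinates. Put
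$$K_u=\{v:v\ge u\},\qquad S=\{v:|v|\ge n\},\qquad w=(n+1)^{-3}.$$
Let $m_0^\otimes$ give mass $w$ to every box $K_u$. It is the product of its three marginals.

Möbius inversion on $\Omega$ gives $\mathbf 1_S=\sum_uc(u)\mathbf 1_{K_u}$. Here $c(u)=0$ for $|u|<n$, and otherwise
$$c(u)=\sum_{j=0}^{|u|-n}(-1)^j\binom{s(u)}{j}=(-1)^{|u|-n}\binom{s(u)-1}{|u|-n}.$$
Since $s(u)\le3$, we have $c(u)\le1$. Evaluation at $(n,n,n)$ gives $\sum_uc(u)=1$.

A nonempty box meets an upward closed set exactly when its greatest point lies in that set. Hence $h_S=\sum_uc(u)h_{K_u}$ on boxes. It follows that
$$m_0(S)=w,\qquad m_0(K_u)=w\,(1-c(u))$$
defines a bba whose plausibility agrees with $pl_0^\otimes$ on boxes.

Let $E_0=\{v:|v|\le n+1\}$. The set $S$ meets $E_0$, and $K_u$ misses $E_0$ exactly when $|u|\ge n+2$. Among these $u$, we have $c(u)=1$ at the $\binom{n+1}2$ points with $|u|=n+2$ and $s(u)=3$, and $c(u)=0$ elsewhere. Therefore
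$$pl_0(E_0)-pl_0^\otimes(E_0)=w\binom{n+1}{2}=\frac{n}{2(n+1)^2}\ge\frac1{8n}.\qquad □$$

**Theorem 6** *For every $\varepsilon\in(0,1/2)$ there are a separately irrelevant bba on a product of three finite frames and an event $E$ such that*
$$pl^\otimes(E)\le\varepsilon,\qquad pl(E)\ge1-\varepsilon.$$
*The family of separately irrelevant bba's with these marginals has no least committed member.*

**Proof.** Take the objects of Lemma 4 and an integer $r\ge1$. Let $X=Y=Z=\{0,\dots,n\}^r$, and identify $X\times Y\times Z$ with $\Omega^r$.

*Construction.* Draw sets $F_1,\dots,F_r$ in turn. Use independent draws from $m_0$ up to and including the first occurrence of $S$, and independent draws from $m_0^\otimes$ afterwards. Let $m$ be the law of $F=F_1\times\dots\times F_r$.

*Separate irrelevance.* We replace one coordinate at a time. For $0\le l\le r$, let $m_{(l)}$ be obtained by following the above rule for the first $l$ draws and using $m_0^\otimes$ for all the others. Then $m_{(r)}=m$, and $m_{(0)}$ is the product of its three marginals.

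Fix a box $U\times V\times W$ in $X\times Y\times Z$, and compare $m_{(l-1)}$ with $m_{(l)}$. The draws $F_i$, $i\ne l$, have the same joint law in both, so we condition on them. If $S$ occurs before $l$, the conditional laws of $F_l$ coincide.

Otherwise every $F_i$ with $i\ne l$ is a box $A_i\times B_i\times C_i$. Put
$$U'=\{x_l:\ x\in U,\ x_i\in A_i\text{ for all }i\ne l\},$$
and define $V'$ and $W'$ in the same way. Then $F$ meets $U\times V\times W$ exactly when $F_l$ meets the box $U'\times V'\times W'$. This has the same probability under $m_0$ and $m_0^\otimes$.

All the $m_{(l)}$ therefore have the same plausibilities on boxes. So $m$ is separately irrelevant, and $m^\otimes=m_{(0)}$.

*The event.* Put $p=pl_0^\otimes(E_0)$ and $\gamma=pl_0(E_0)-p$. Let $E$ consist of the points of $\Omega^r$ with at least $r(p+\gamma/2)$ coordinates in $E_0$. Then $F$ meets $E$ exactly when at least that many of the $F_i$ meet $E_0$. Chebyshev's inequality gives
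$$pl^\otimes(E)\le\frac1{r\gamma^2}\le\frac{64n^2}{r}.$$
Our draws can be coupled with $r$ independent draws from $m_0$ so that they coincide unless $S$ occurs. This exception has probability at most $r/n^3$. A second use of Chebyshev's inequality gives
$$pl(E)\ge1-\frac{64n^2}{r}-\frac r{n^3}.$$
Choose $n=d^2$ and $r=d^5$, for an integer $d\ge65/\varepsilon$.

*No least committed member.* Suppose $m^*$ were one, so that $pl^*\ge pl^\otimes$. Average this inequality over a random event that omits each point independently with probability $e^{-\tau}$. We get
$$\sum_Fm^*(F)e^{-\tau|F|}\le\sum_Fm^\otimes(F)e^{-\tau|F|}\qquad(\tau>0).$$
Since $\ln j=\int_0^\infty(e^{-\tau}-e^{-j\tau})\,d\tau/\tau$, this implies

$$\sum_Fm^*(F)\ln|F|\ge\sum_Fm^\otimes(F)\ln|F|. \tag{9}$$

We now use the argument for the subadditivity of nonspecificity [8]. The number $\ln|F|$ is at most the sum of the logarithms of the sizes of its three projections, with equality only for boxes. The expectation of that sum is fixed by the marginals and equals the right side of (9). So all focal elements of $m^*$ are boxes, and P2 gives $m^*=m^\otimes$. This contradicts $pl(E)>pl^\otimes(E)$. □

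**Remark.** Lemma 4 with $n=1$, together with the last step of this proof, shows that a least committed member can fail to exist already for three binary variables.

## 7 Conclusion

For two variables on finite frames, irrelevance and least commitment determine the joint belief function, and the result is the non-interactive product. This characterizes doxastic independence without using combination, and it yields the unnormalized Dempster rule.

Irrelevance alone can leave much undetermined. The product is the only possibility when the focal elements of one marginal form an antichain, and bound (5) limits the gap when one marginal is locally nested. In general, an irrelevant joint can be incompatible with every product probability.

The least commitment theorem extends to several variables when each is irrelevant to the preceding ones taken jointly. Factorization on boxes cannot replace this assumption, and no fixed order of alternation can replace the assumption that the joint is a belief function.

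## References

[1] B. Ben Yaghlane, P. Smets and K. Mellouli, *Belief Function Independence: I. The Marginal Case*, International Journal of Approximate Reasoning, 29(1), 47–70, 2002. Numbering follows the version of May 29, 2001.

[2] B. Ben Yaghlane, P. Smets and K. Mellouli, *Belief Function Independence: II. The Conditional Case*, International Journal of Approximate Reasoning, 31, 31–75, 2002.

[3] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, B. Maga and T. Schwarcz, *Matroid Products via Submodular Coupling*, arXiv:2411.02197. Extended abstract in STOC 2025.

[4] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, C. Padró and T. Schwarcz, *Interaction between Skew-Representability, Tensor Products, Extension Properties, and Rank Inequalities*, arXiv:2507.10709.

[5] M. Cattaneo, *Combining Belief Functions Issued from Dependent Sources*, ISIPTA'03, 2003.

[6] I. Couso, S. Moral and P. Walley, *Examples of Independence for Imprecise Probabilities*, ISIPTA'99, 121–130, 1999.

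[7] J. De Bock, *Independent Natural Extension for Infinite Spaces*, arXiv:1805.01139.

[8] D. Dubois and H. Prade, *Properties of Measures of Information in Evidence and Possibility Theories*, Fuzzy Sets and Systems, 24, 161–182, 1987.

[9] T. Kerkvliet and R. Meester, *Quantifying Knowledge with a New Calculus for Belief Functions – a Generalization of Probability Theory*, arXiv:1512.01249.

[10] F. Klawonn and P. Smets, *The Dynamic of Belief in the Transferable Belief Model and Specialization-Generalization Matrices*, Uncertainty in Artificial Intelligence, 130–137, 1992.

[11] M. Las Vergnas, *On Products of Matroids*, Discrete Mathematics, 36, 49–55, 1981.

[12] E. Miller and B. Sturmfels, *Combinatorial Commutative Algebra*, Springer, 2005.

[13] F. Pichon and T. Denœux, *A New Justification of the Unnormalized Dempster's Rule of Combination from the Least Commitment Principle*, FLAIRS, 2008.

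[14] G. Shafer, *A Mathematical Theory of Evidence*, Princeton University Press, 1976.

[15] P. Smets, *Belief Functions: The Disjunctive Rule of Combination and the Generalized Bayesian Theorem*, International Journal of Approximate Reasoning, 9, 1–35, 1993.

[16] A. Tarski, *A Lattice-Theoretical Fixpoint Theorem and Its Applications*, Pacific Journal of Mathematics, 5, 285–309, 1955.

[17] N. Wilson, *The Assumptions Behind Dempster's Rule*, Uncertainty in Artificial Intelligence, 527–534, 1993.
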